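# A short proof of strong convergence for the Halpern extragradient method in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hieu and Strodiot proved that, in a uniformly convex and uniformly smooth Banach space, their Halpern extragradient method converges strongly to a common solution of a pseudomonotone equilibrium problem of $\phi$-Lipschitz type and a fixed point problem for a demiclosed quasi-$\phi$-nonexpansive mapping. We give a short self-contained proof. One three-point inequality, applied to each step of the method, yields a recursion from which convergence follows without a case distinction, a lemma on real sequences or a preliminary bound on the iterates. The Lipschitz-type condition is taken in the form used in the original proof; its printed form, with the arguments of $\phi$ interchanged, is shown to be insufficient. The argument also covers their linesearch method in 2-uniformly convex and uniformly smooth spaces, provided that the chosen subgradients are bounded. An example shows that this proviso cannot simply be omitted.

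**Mathematics Subject Classification.** 47J25, 47H09, 90C33.

**Keywords.** Equilibrium problem, Halpern iteration, extragradient method, linesearch method, three-point inequality.

## 1. Introduction

Consider a real Banach space $E$, a nonempty closed convex set $C\subset E$, and a bifunction $f:C\times C\to\mathbb R$ vanishing on the diagonal. The associated equilibrium problem asks for a point $x^*\in C$ with
$$f(x^*,y)\ge0\quad\text{for every }y\in C.\tag{EP}$$
Write $\mathrm{EP}(f,C)$ for the set of such points. Given also a mapping $S:C\to C$, one seeks an element of $F=\mathrm{EP}(f,C)\cap\mathrm{Fix}(S)$.

Korpelevich's extragradient method [9] and its linesearch variant were developed for equilibrium problems in [13, 17]. Jouymandi and Moradlou [7] studied them in Banach spaces, under a Lipschitz-type condition expressed through the Lyapunov functional $\phi$. Hieu and Strodiot [6] followed the extragradient step $x_n\mapsto z_n$ by a step of Halpern type [5],
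$$x_{n+1}=\Pi_CJ^{-1}\big(\alpha_nJu+(1-\alpha_n)(\beta_nJz_n+(1-\beta_n)JSz_n)\big),\tag{1}$$
where $J$ is the duality mapping and $\Pi_C$ is the generalized projection. Their main theorem [6, Theorem 3.1] gives $x_n\to\Pi_F(u)$ under the conditions recalled in Sect. 3.

The case $z_n=x_n$ of (1) is due to Nilsrakoo and Saejung [12]. The closest general result is that of Aoyama, Kimura and Kohsaka [2, Theorems 4.1 and 5.5]. The proofs in [2] and [6] follow the same plan. They bound the iterates, control $z_n-Sz_n$ through the uniform convexity of $E^*$, and derive a second recursion from a subgradient inequality in $E^*$. They then treat two cases, using the sequence lemmas of Xu [19] and Maingé [10]. The lemma of Saejung and Yotkaew [15] shortens such proofs by moving the two cases into a statement on real sequences, but the other steps remain.

**Question.** *Can the convergence be read off from a single inequality, without these tools?*

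It can. The point $x_{n+1}$ in (1) minimizes a weighted mean of $\phi(\cdot,u)$, $\phi(\cdot,z_n)$ and $\phi(\cdot,Sz_n)$ over $C$. The three-point inequality for this problem controls both the residuals and $\phi(x_{n+1},u)$. If convergence failed, it would produce a point of $F$ closer to $u$ than $\Pi_F(u)$.

The ingredients have precedents. The three-point inequality is due to Chen and Teboulle [3], and a version with two centers appears in [4]. Its use for extragradient steps is standard [11], and estimate (5) below is in [7]. Comparing distances to the anchor is familiar from geodesic spaces [14]. We also recall the device of keeping a residual divided by $\alpha_n$ in the recursion from Hilbert space work of Y. Yao and coauthors. Our contribution is to treat the whole of (1) as one minimization, which removes all the steps listed above.

Two points in the statements of [6] need care.

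- Condition A2 is printed there with $\phi(x,y),\phi(y,z)$. It is applied, in the proof of [6, Lemma 3.1], with $\phi(y,x),\phi(z,y)$, which is also the original definition [7, (3.1)]. We use the latter form. With the printed form the theorem is false.
- The companion linesearch result [6, Theorem 4.1] is false if arbitrary subgradients relative to $C$ are allowed, as the definitions there permit. We prove it for bounded subgradients, a property on which its original proof also relies.

Section 2 contains two elementary lemmas, and Sect. 3 proves the main theorem. Section 4 treats the linesearch method. Section 5 gives the counterexamples, which are not needed for the proofs.

## 2. Preliminaries

Throughout, $E$ is uniformly convex and uniformly smooth. We use the following textbook facts [16]. The space $E$ is reflexive. The normalized duality mapping $J:E\to E^*$, determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, is bijective and uniformly continuous on bounded sets. The derivative of $\|\cdot\|^2$ at $x$ is $2Jx$.

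The Lyapunov functional is
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ \ge\ (\|x\|-\|y\|)^2.\tag{2}$$
It is strictly convex, coercive and weakly lower semicontinuous in $x$. The generalized projection $\Pi_D(u)$ is the minimizer of $\phi(\cdot,u)$ over $D$, see [1]. For bounded sequences, the uniform continuity of $J$ gives
$$\|x_n-y_n\|\to0\ \Longrightarrow\ \phi(v,x_n)-\phi(v,y_n)\to0\quad\text{for each }v\in E.\tag{3}$$

As in [6], a subgradient of $h:C\to\mathbb R$ at $x$ is a functional $g\in E^*$ with $h(y)-h(x)\ge\langle y-x,g\rangle$ for all $y\in C$. The set of subgradients of $f(z,\cdot)$ at $x$ is denoted by $\partial_2f(z,x)$.

Both lemmas below are known. We include their proofs.

**Lemma 2.1** ([8]). *If $\phi(x_n,y_n)\to0$ and one of the two sequences is bounded, then $\|x_n-y_n\|\to0$.*

*Proof.* By (2), it suffices to consider subsequences along which $\|x_n\|$ and $\|y_n\|$ have a common limit $r$, and we may suppose $r>0$. Then $\langle x_n+y_n,Jy_n\rangle\to2r^2$, so $\|x_n+y_n\|\to2r$. Uniform convexity gives the claim. ∎

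**Lemma 2.2** (Three-point inequality, cf. [3]). *Let $\Phi:C\to\mathbb R$ be such that $\psi=\Phi-\|\cdot\|^2$ is convex. If $x$ minimizes $\Phi$ over $C$, then*
$$\Phi(x)+\phi(v,x)\le\Phi(v)\quad\text{for all }v\in C.$$

*Proof.* For $0<t\le1$, minimality and convexity give
$$0\le\frac{\Phi(x+t(v-x))-\Phi(x)}t\le\psi(v)-\psi(x)+\frac{\|x+t(v-x)\|^2-\|x\|^2}t.$$
As $t\downarrow0$, the right side tends to $\psi(v)-\psi(x)+2\langle v-x,Jx\rangle=\Phi(v)-\Phi(x)-\phi(v,x)$. ∎

## 3. Halpern extragradient method

We recall the method and the hypotheses of [6].

**Algorithm 3.1.** Start from $x_0,u\in C$.

**Step 1.** Compute
$$y_n=\operatorname*{argmin}_{y\in C}\{2\lambda_nf(x_n,y)+\phi(y,x_n)\},\qquad z_n=\operatorname*{argmin}_{y\in C}\{2\lambda_nf(y_n,y)+\phi(y,x_n)\}.$$

**Step 2.** Define $x_{n+1}$ by (1).

**Condition A.**

- **A1.** For $x,y\in C$, $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$.
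- **A2.** There are $c_1,c_2>0$ such that, for all $x,y,z\in C$,
$$f(x,y)+f(y,z)\ge f(x,z)-c_1\phi(y,x)-c_2\phi(z,y).$$
- **A3.** Each $f(\cdot,y)$ is weakly sequentially upper semicontinuous on $C$.
- **A4.** Each $f(x,\cdot)$ is convex and has a subgradient at every point of $C$.

**Condition B.**

- **B1.** $\mathrm{Fix}(S)\neq\emptyset$, and $\phi(q,Sx)\le\phi(q,x)$ for $q\in\mathrm{Fix}(S)$ and $x\in C$.
- **B2.** If $v_n\in C$, $v_n\rightharpoonup q$ and $v_n-Sv_n\to0$, then $q\in\mathrm{Fix}(S)$.

**Condition C.**

- **C1.** $0<\underline\lambda\le\lambda_n\le\bar\lambda<\min\{1/(2c_1),1/(2c_2)\}$.
- **C2.** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
- **C3.** $\beta_n\in(0,1)$ and $0<\liminf\beta_n\le\limsup\beta_n<1$.

The additional constraint qualification A0 of [6] is not needed. By A4, $f(x,\cdot)$ is a supremum of continuous affine functions, so the minimizers in Step 1 exist and are unique.

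Assume $F\ne\emptyset$. By A3 and B2, $F$ is weakly sequentially closed, so $\phi(\cdot,u)$ has a minimizer $p$ over $F$. Fix any such $p$. We shall prove $x_n\to p$, which also shows that $p=\Pi_F(u)$ is the only minimizer.

For any sequences $\{x_n\},\{z_n\}$ in $C$, put
$$a_n=\phi(p,x_n),\qquad\delta_n=\phi(p,x_n)-\phi(p,z_n).\tag{4}$$
The convergence of $\{x_n\}$ depends on Step 1 only through the following property, a variant of the hypotheses in [2].

**(P)** *All $\delta_n$ are nonnegative. If $\delta_n\to0$ and $z_n\rightharpoonup q$ along a common subsequence, then $q\in\mathrm{EP}(f,C)$.*

**Lemma 3.1.** *Under Conditions A and C1, the sequences of Algorithm 3.1 satisfy (P). Moreover, with $\kappa=1-2\bar\lambda\max\{c_1,c_2\}>0$,*
$$\delta_n\ge\kappa\,[\phi(y_n,x_n)+\phi(z_n,y_n)].\tag{5}$$

*Proof.* Let $v\in C$. Lemma 2.2, applied to the two problems of Step 1, gives
$$\begin{aligned}
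2\lambda_nf(x_n,y_n)+\phi(y_n,x_n)+\phi(z_n,y_n)&\le2\lambda_nf(x_n,z_n)+\phi(z_n,x_n),\\
2\lambda_nf(y_n,z_n)+\phi(z_n,x_n)+\phi(v,z_n)&\le2\lambda_nf(y_n,v)+\phi(v,x_n).
\end{aligned}\tag{6}$$
Adding these and using A2, we get
$$\kappa\,[\phi(y_n,x_n)+\phi(z_n,y_n)]\le\phi(v,x_n)-\phi(v,z_n)+2\lambda_nf(y_n,v).\tag{7}$$
Since $f(y_n,p)\le0$ by A1, the choice $v=p$ gives (5).

Let $\delta_n\to0$ and $z_n\rightharpoonup q$ along a subsequence. Along it, (5) and Lemma 2.1 give $z_n-y_n\to0$ and then $y_n-x_n\to0$. In particular, $y_n\rightharpoonup q$. By (7), (3) and C1, $\liminf f(y_n,v)\ge0$. Hence $f(q,v)\ge0$ by A3. ∎

The next two lemmas concern arbitrary sequences $\{x_n\},\{z_n\}$ in $C$ linked by (1).

**Lemma 3.2.** *Assume B1, and put $r_n=\delta_n+\beta_n\phi(x_{n+1},z_n)+(1-\beta_n)\phi(x_{n+1},Sz_n)$. Then*
$$a_{n+1}+\alpha_n\phi(x_{n+1},u)+(1-\alpha_n)r_n\le\alpha_n\phi(p,u)+(1-\alpha_n)a_n.\tag{8}$$

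*Proof.* Let $\xi_n$ be the point projected in (1). By the definition of $\phi$, the function
$$\Phi_n=\alpha_n\phi(\cdot,u)+(1-\alpha_n)\big[\beta_n\phi(\cdot,z_n)+(1-\beta_n)\phi(\cdot,Sz_n)\big]$$
differs from $\phi(\cdot,\xi_n)$ by a constant. Thus $x_{n+1}$ minimizes $\Phi_n$ over $C$. Lemma 2.2 and B1 give
$$a_{n+1}+\Phi_n(x_{n+1})\le\Phi_n(p)\le\alpha_n\phi(p,u)+(1-\alpha_n)\phi(p,z_n).$$
Since $\phi(p,z_n)=a_n-\delta_n$, this is (8). ∎

**Lemma 3.3.** *If B, C2, C3 and (P) hold, then $a_n\to0$.*

*Proof.* Fix $\varepsilon>0$. We claim that, for all $n$ from some index $N$ on,
$$a_{n+1}-\varepsilon\le(1-\alpha_n)(a_n-\varepsilon).\tag{9}$$
At every index where (9) fails, (8) gives
$$\phi(x_{n+1},u)+\frac{1-\alpha_n}{\alpha_n}\,r_n<\phi(p,u)-\varepsilon.\tag{10}$$
Suppose there are infinitely many such indices. Both terms on the left are nonnegative, so along these indices $x_{n+1}$ is bounded and $r_n\to0$. Pass to a further subsequence with $x_{n+1}\rightharpoonup q\in C$. By the definition of $r_n$, C3 and Lemma 2.1,
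$$\delta_n\to0,\qquad x_{n+1}-z_n\to0,\qquad x_{n+1}-Sz_n\to0.$$
Hence $z_n\rightharpoonup q$, and $q\in F$ by (P) and B2. But (10) and weak lower semicontinuity give $\phi(q,u)\le\phi(p,u)-\varepsilon$, contrary to the choice of $p$. This proves (9).

Iterating (9) and using $\sum\alpha_n=\infty$, we obtain
$$a_{n+1}-\varepsilon\le(a_N-\varepsilon)\prod_{k=N}^n(1-\alpha_k)\longrightarrow0.$$
Thus $\limsup a_n\le\varepsilon$ for every $\varepsilon>0$. ∎

**Theorem 3.1.** *Suppose that $E$ is uniformly convex and uniformly smooth, that $C\subset E$ is nonempty, closed and convex, and that Conditions A, B and C hold with $F\neq\emptyset$. Then all three sequences $\{x_n\},\{y_n\},\{z_n\}$ of Algorithm 3.1 converge in norm to $\Pi_F(u)$.*

*Proof.* Lemmas 3.1 and 3.3 give $a_n\to0$, so $x_n\to p$ by Lemma 2.1. Since $\delta_n\le a_n$, (5) and Lemma 2.1 give $y_n\to p$ and $z_n\to p$. ∎

**Remark 3.1.** The proof allows any anchor $u\in E$. It uses the uniformity of the smoothness only through (3), for which norm-to-weak\* uniform continuity of $J$ on bounded sets is enough. Theorem 3.1 therefore holds in every uniformly convex space with a uniformly Gâteaux differentiable norm.

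## 4. Halpern linesearch method

Lemma 3.3 also applies to the second method of [6]. The verification of (P) follows the usual Armijo argument [13, 17].

In this section $E$ is moreover 2-uniformly convex. As in [6], $c\in(0,1]$ is a constant, available in such spaces [18], for which
$$\|x-y\|\le\frac2{c^2}\|Jx-Jy\|\quad\text{for all }x,y\in E.\tag{11}$$

**Condition D.** A1 and A4 hold, and $f$ is defined and jointly weakly sequentially continuous on $\Delta\times\Delta$, for some open convex set $\Delta\supset C$.

**Condition E.** C2 and C3 hold, $0<\underline\lambda\le\lambda_n\le1$, $0<\nu<c^2/2$, and $\alpha,\gamma\in(0,1)$.

**Algorithm 4.1.** Start from $x_0,u\in C$.

**Step 1.** Compute $y_n$ as in Algorithm 3.1, and put $d_n=\phi(y_n,x_n)/(2\lambda_n)$.

**Step 2.** Let $\rho_n$ be the first of $1,\gamma,\gamma^2,\dots$ for which $z_n=x_n+\rho_n(y_n-x_n)$ satisfies
$$f(z_n,x_n)-f(z_n,y_n)\ge\alpha d_n.$$

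**Step 3.** Pick $g_n\in\partial_2f(z_n,x_n)$. Put $\sigma_n=\nu f(z_n,x_n)/\|g_n\|^2$ if $y_n\ne x_n$, and $\sigma_n=0$ otherwise. Set $t_n=J^{-1}(Jx_n-\sigma_ng_n)$ and $w_n=\Pi_C(t_n)$.

**Step 4.** Define $x_{n+1}$ by (1), with $w_n$ in place of $z_n$.

We assume B, D, E and $F\neq\emptyset$, and keep $p$ as before. Now $\delta_n=\phi(p,x_n)-\phi(p,w_n)$.

**Lemma 4.1.** *Algorithm 4.1 is well defined, the sequences $\{x_n\},\{y_n\},\{z_n\}$ are bounded, and*
$$d_n\le-f(x_n,y_n),\qquad\alpha\rho_nd_n\le f(z_n,x_n)=\sigma_n\|g_n\|^2/\nu,\tag{12}$$
$$\delta_n\ge\phi(w_n,t_n)+\phi(t_n,x_n)+\Big(\frac2\nu-\frac4{c^2}\Big)\sigma_n^2\|g_n\|^2.\tag{13}$$

*Proof.* If $y_n=x_n$, all terms in (12) vanish. Otherwise $d_n>0$, and comparing $y_n$ with $x_n$ in Step 1 gives the first inequality. As the trial step tends to zero, the left side of the test in Step 2 tends to $-f(x_n,y_n)>\alpha d_n$, so the search stops. By convexity,
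$$0=f(z_n,z_n)\le(1-\rho_n)f(z_n,x_n)+\rho_nf(z_n,y_n)\le f(z_n,x_n)-\alpha\rho_nd_n.$$
Thus $x_n$ does not minimize $f(z_n,\cdot)$ over $C$. Hence $g_n\ne0$, and (12) follows.

The definition of $\phi$ gives
$$\phi(p,x_n)=\phi(p,t_n)+\phi(t_n,x_n)+2\sigma_n\langle t_n-p,g_n\rangle.$$
Here $\phi(p,t_n)\ge\phi(p,w_n)+\phi(w_n,t_n)$ by Lemma 2.2. By A1, (12) and (11),
$$\langle x_n-p,g_n\rangle\ge f(z_n,x_n)-f(z_n,p)\ge\frac{\sigma_n\|g_n\|^2}\nu,\qquad\langle t_n-x_n,g_n\rangle\ge-\frac{2\sigma_n\|g_n\|^2}{c^2}.$$
This proves (13). In particular $\delta_n\ge0$, so (8) gives $a_{n+1}\le\max\{\phi(p,u),a_n\}$, and $\{x_n\}$ is bounded.

If $s_n=\|y_n-x_n\|\to\infty$ along a subsequence, then convexity, (12) and (2) give
$$f\Big(x_n,\,x_n+\frac{y_n-x_n}{s_n}\Big)\le-\frac{d_n}{s_n}\longrightarrow-\infty.$$
This is impossible, because $f$ is bounded on bounded subsets of $C\times C$ by Condition D and reflexivity. So $\{y_n\}$ and $\{z_n\}$ are bounded. ∎

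**Lemma 4.2.** *Suppose that the subgradient inequality for each $g_n$ holds on all of $\Delta$. Suppose also that $\Delta$ is weakly open (for instance, $\Delta=E$ or $\dim E<\infty$) or contains all points within a fixed positive distance of $C$. Then $\{g_n\}$ is bounded.*

*Proof.* Otherwise, take a subsequence along which $\|g_n\|\to\infty$ and $x_n,z_n$ converge weakly in $C$. Then $h_n=J^{-1}g_n/\|g_n\|^2\to0$. Under either assumption on $\Delta$, we have $x_n+h_n\in\Delta$ eventually. Condition D gives the contradiction
$$1=\langle h_n,g_n\rangle\le f(z_n,x_n+h_n)-f(z_n,x_n)\to0.\qquad∎$$

**Theorem 4.1.** *Suppose that $E$ is 2-uniformly convex and uniformly smooth, and that Conditions B, D and E hold with $F\ne\emptyset$. If $\{g_n\}$ is bounded, in particular under the assumptions of Lemma 4.2, then the sequence $\{x_n\}$ of Algorithm 4.1 converges in norm to $\Pi_F(u)$.*

*Proof.* By Lemmas 3.3 and 2.1, it suffices to check (P) for $\{x_n\},\{w_n\}$. Work along a subsequence with $\delta_n\to0$ and $w_n\rightharpoonup q$. By (13) and Lemma 2.1, $x_n\rightharpoonup q$ and $\sigma_n\|g_n\|\to0$. Since $\{g_n\}$ is bounded, (12) gives $\rho_nd_n\to0$. We may assume that $y_n\rightharpoonup\bar y$ and $d_n\to d$. By (12), $d\le-f(q,\bar y)$.

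If $d>0$, then $\rho_n\to0$. For large $n$, the trial point $z_n'=x_n+(\rho_n/\gamma)(y_n-x_n)$ was therefore rejected:
$$f(z'_n,x_n)-f(z'_n,y_n)<\alpha d_n.$$
Since $z_n'\rightharpoonup q$, we get $-f(q,\bar y)\le\alpha d<d$, a contradiction.

Thus $d=0$, and $y_n-x_n\to0$ by Lemma 2.1. For $v\in C$, Lemma 2.2 and (3) give
$$2\lambda_n[f(x_n,v)-f(x_n,y_n)]\ge\phi(v,y_n)-\phi(v,x_n)\to0.$$
Hence $f(q,v)\ge f(q,q)=0$. ∎

## 5. Examples

These examples justify the two comments on [6] made in the Introduction. Both also satisfy A0 of [6], since their bifunctions are continuous.

**Example 1.** We show that Theorem 3.1 fails if A2 is replaced by its printed form
$$f(x,y)+f(y,z)\ge f(x,z)-c_1\phi(x,y)-c_2\phi(y,z).\tag{14}$$

*The data.* For $k\in\mathbb C$, write $|k|_1=|\operatorname{Re}k|+|\operatorname{Im}k|$, and put
$$m=\max_{|k|=1}\frac{|\operatorname{Re}((4+3i)k^3)|}{|k|_1}.$$
The numerator is at most $5$. The denominator exceeds $1$ except at $\pm1,\pm i$, where the numerator is at most $4$. Hence $m<5$, and we can choose $s>1$ and $\mu_1,\mu_2$ with $ms<\mu_1<\mu_2<5$.

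Let $Q\subset\mathbb C$ be the closed axis-parallel square with center $(1+i)/2$ and side $s$. Take $E=\mathbb C\times\mathbb R$ and $C=Q\times\{1\}$, identified with $Q$. Using a cutoff, choose an even, 2-homogeneous function $R$ on $E$, smooth away from the origin, with $R(x,1)=\operatorname{Re}((1+2i)x^3)$ near $Q$. For small $\varepsilon>0$, the function $\|\xi\|^2=|\xi|^2+\varepsilon R(\xi)$ has a positive definite Hessian away from the origin. It therefore defines a uniformly convex and uniformly smooth norm. On $C$,
$$\phi(x,y)=|x-y|^2+\varepsilon\operatorname{Re}\big((1+2i)(x-y)^2(x+2y)\big).$$
The bifunction $f(x,y)=\operatorname{Im}(x\bar y)$ satisfies A1, A3 and A4, and $0\in\mathrm{EP}(f,C)$.

*Verification of (14).* For $x,y,z\in Q$, define $k,w$ by $x-y=w+ik$ and $z-y=w+k$. Since $x-z=(i-1)k$, we have $|k|_1\le s$. Put
$$G=f(x,z)-f(x,y)-f(y,z)=\operatorname{Im}\big((x-y)\overline{(z-y)}\big).$$
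Then $|x-y|^2+|z-y|^2-2G=2|w|^2$ and $G=|k|^2+O(|w||k|)$. Expansion gives, for $\mu\in\{\mu_1,\mu_2\}$,
$$\phi(x,y)+\phi(y,z)-(2-\mu\varepsilon)G=2|w|^2+\varepsilon\big[\mu|k|^2+\operatorname{Re}((4+3i)k^3)+\eta_1\big],\tag{15}$$
$$\phi(y,x)+\phi(z,y)-(2-\mu\varepsilon)G=2|w|^2+\varepsilon\big[\mu|k|^2+5\operatorname{Re}(k^3)+\eta_2\big],\tag{16}$$
where $|\eta_j|\le M(|w|^2+|w||k|)$, with $M$ independent of $x,y,z,\varepsilon$. For $\mu=\mu_1$, the right side of (15) is at least
$$(2-\varepsilon M)|w|^2-\varepsilon M|w||k|+\varepsilon(\mu_1-ms)|k|^2,$$
which is nonnegative for small $\varepsilon$. So (14) holds with $c_1=c_2=1/(2-\mu_1\varepsilon)$, and $\lambda_n=1-\mu_2\varepsilon/2$ satisfies C1.

*Failure of convergence.* Apply Step 1 of Algorithm 3.1 at $x=1$. For $\varepsilon=0$, the minimizers are $1+i$ and $i$, both interior to $Q$. By the implicit function theorem, $y=1+i+O(\varepsilon)$ and $z=i+O(\varepsilon)$. Thus $k=-1+O(\varepsilon)$ and $w=O(\varepsilon)$. Since $y,z$ are interior and $f$ is bilinear, both inequalities in (6) are equalities. Adding them with $v=0$ and using (16), we find
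$$\phi(0,z)-\phi(0,x)=(5-\mu_2)\varepsilon+O(\varepsilon^2)>0$$
for small $\varepsilon$. Fix such an $\varepsilon$, and let $K(a)=\|(a,1)\|^2$. For small $\beta>0$, the inverse function theorem provides $x'\in Q$ near $x$ with
$$\beta\nabla K(z)+(1-\beta)\nabla K(x')=\nabla K(x),\qquad\phi(0,x')<\phi(0,z).$$
Define $Sz=x'$, and $Sa=0$ for $a\ne z$. Then Condition B holds and $F=\{0\}$. Take $u=x_0=x$ and $\beta_n=\beta$. Whenever $x_n=x$, the function $\Phi_n$ of Lemma 3.2, viewed on $Q$, has zero gradient at $x$. Hence $x_n=1$ for all $n$, although $\Pi_F(u)=0$.

**Example 2.** The boundedness assumption cannot be deleted from Theorem 4.1. Take $E=\Delta=\mathbb R^2$, $C=[0,1]\times\{0\}$, $f(x,y)=\langle y-x,(1,0)\rangle$, $S=I$ and $u=x_0=(1,0)$. Then $F=\{(0,0)\}$.

The vector $g_n=(1,2^{n+1})$ is a subgradient relative to $C$, and it gives $\sigma_n\le4^{-n-1}$. Step 3 lowers the first coordinate by at most $\sigma_n$, and Step 4 does not lower it. The first coordinate of $x_n$ therefore never falls below $2/3$.

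**Remark 5.1.** In [6], boundedness of the subgradients is deduced from Lemma 4.2 of that paper. That lemma needs more than norm openness of $\Delta$, even for subgradients taken on $\Delta$. In $\ell^2$, let $C$ be the closed unit ball and put
$$\Delta=\{x:|x^{(k)}|<1+4^{-k}\text{ for all }k\},\qquad h(x)=\sum_{k\ge1}2^k\max\{x^{(k)}-1,0\}.$$
The set $\Delta$ is open and convex, and the series converges uniformly on it. So $f(x,y)=h(y)-h(x)$ satisfies Condition D. Yet the unit vectors $e_k$ tend weakly to $0$, while $2^ke_k$ is a subgradient of $h$ on $\Delta$ at $e_k$. We do not decide whether Algorithm 4.1 must converge when unbounded subgradients are taken on such a set $\Delta$.

## 6. Conclusions

The main theorem of [6], with the Lipschitz-type condition in the form used in its proof, follows from three applications of the three-point inequality and one weak compactness argument. The constraint qualification A0 is unnecessary, and uniform smoothness can be weakened to uniform Gâteaux differentiability of the norm. The same recursion proves convergence of the linesearch method when its subgradients are bounded.
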